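# Minimax Regret of Distributed Online Control over Finite-Rate Links: A Sixth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the regret of distributed online control can be reduced when each link carries finitely many bits per round. We use the model of Chang: $n$ identical known stable linear systems face a common adversarial disturbance and convex local costs, and they compete with diagonalizably stable policies of margin $\gamma\le 2/3$. We allow shared randomness, take the adversary to be oblivious, fix the conditioning constant $\kappa\ge2$, and let the horizon $T$ exceed a fixed polynomial in $n$, $1/\gamma$ and the dimension bound $d\ge 2$. On every connected network, the minimax expected individual regret for the worst plant is then $\Theta(n\gamma^{-2}\sqrt{d\tau T})$, where $\tau$ is an explicit delay defined through flows over time. On a tree of diameter at most $1/\gamma$ with $b$-bit links, when $b\le\gamma d$ and $\log_2T\le d^{1/3}$, this rate is
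$$\Theta\big(n\,d^{2/3}\,b^{-1/6}\,\gamma^{-7/3}\sqrt T\big).$$
On the same trees, deterministic algorithms incur $\Omega(n\,d\,b^{-1/2}\gamma^{-2}\sqrt T)$ whenever $d\ge72b$.

## I. Introduction

Online control measures a controller by its regret against the best policy in hindsight, without a statistical model of the costs or disturbances [2]. When the policies are only weakly stable, the dependence on their stability margin $\gamma$ matters as much as the dependence on the horizon. This concern motivated the spectral controller of [3].

Chang [1] carries that controller to a network in which each agent sees only one summand of the cost. The resulting algorithm, D-OSC, has a stated individual regret of $\tilde O\big(n^{3/2}\sqrt T/((1-\beta)\gamma^3)\big)$, where $1-\beta$ is the spectral gap of the gossip matrix and the dependence on dimension is suppressed. In every round, D-OSC sends a stack of real matrices over every link. We ask how small the regret can be for a given supply of communication.

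Results on compressed online learning suggest that sending $b$ bits in dimension $d$ should multiply the regret by $\sqrt{d/b}$. The answer for control is different. An agent can act on a few bits of information about a remote gradient, but moving the state of a slow plant is expensive. The optimal regret is set by the time the network needs to deliver enough information to justify a move. This time depends jointly on the bandwidth and the stability margin.

Our contributions are as follows. They hold for $\kappa\ge2$, $\gamma\le2/3$, oblivious adversaries, and horizons above a fixed polynomial in the problem parameters.

1. We construct a plant on which every randomized algorithm has regret $\Omega(n\gamma^{-2}\sqrt{d\tau T})$. The bound holds on every connected graph with arbitrary integer link capacities. The delay $\tau$ is given in Definition 2.

2. We give an algorithm with shared randomness that matches this bound up to a factor depending only on $\kappa$. On trees with $b$-bit links, the regret due to limited bandwidth is of order
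$$n\sqrt T\,\min\Big\{\frac{d^{2/3}}{b^{1/6}\gamma^{7/3}},\ \frac{d^{3/4}}{\gamma^{5/2}\log^{1/4}T}\Big\}.$$

3. We show that deterministic algorithms have regret $\Omega(n\gamma^{-2}d\sqrt{T/b})$ if the network has a cut of capacity $b\le d/72$. In particular, no deterministic quantization of D-OSC attains the optimal rate when $b\ll\gamma d$ on a tree of diameter at most $1/\gamma$.

## II. Related Literature

**Online Control:** Disturbance-feedback control with adversarial convex costs was introduced in [2]. The spectral controller of [3] has regret $\tilde O(\gamma^{-4}\sqrt T)$. Kumar, Dean and Kleinberg [4] use exponentially weighted norms and prove lower bounds for online optimization with memory. Xu [5] relates online control to learning with switching costs in both directions, and Asgari [6] finds the sharp dependence on retention time for scalar storage systems. These works have a single controller. Our reduction in Lemma 7 combines the weights of [4], the tracking-error identity of [5], and the system-level parameterization [7].

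**Distributed Online Control:** The closest works are [1] and its predecessor [8]. Both prove upper bounds with real-valued messages. Data-rate theorems [9] concern the bits needed to stabilize a plant, and [10] concerns the bits needed in learning an unknown linear quadratic regulator. Here the plant is known and stable, and communication is needed only because the costs are private.

**Online Learning with Limited Communication:** Wan et al. [11] give nearly tight bounds for decentralized online convex optimization. With a compressor of quality $\omega$, the optimal regret gains a factor $\omega^{-1/2}$ [12], [13]. The lower bound in [12] treats the compressor as a randomly failing link, so it does not cover arbitrary encodings with a bit budget. Bit budgets are studied in [14] for a different notion, joint regret. None of these models has a plant. Our lower bounds allow arbitrary encoders with unlimited memory.

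**Techniques:** We use flows over time [15] and the moving-cut argument of distributed computing [16]. Random signs held fixed over blocks appear in [4], [6], [11], and the orthogonal adversary comes from [17]. Our quantizer combines sphere sampling [18] with the transcript-guessing device of communication complexity [19]. The upper bound also uses a distance penalty [20] and the log-determinant potential [21].

## III. Preliminaries and Problem Setup

### A. Notation

| Symbol | Meaning |
|---|---|
| $[n]$, $(a)_+$ | $\{1,\dots,n\}$ and $\max\{a,0\}$ |
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_*$ | Frobenius and nuclear norms |
| $\lVert v\rVert_\Sigma$ | $(v^\top\Sigma v)^{1/2}$ for $\Sigma\succeq0$ |
| $\Pi_{\mathcal K}$, $\operatorname{dist}(\cdot,\mathcal K)$ | Euclidean projection onto, and distance to, $\mathcal K$ |
| $\mathbf e_k$, $\mathbb 1$ | Basis vector and indicator |

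The constants $c,C,c_0>0$, and the constants hidden by $O(\cdot)$ in the proofs, are absolute.

### B. Dynamical System and Cost Model

There are $n\ge2$ agents, with dynamics
$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_t,\qquad x_{i,1}=0 .$$
States lie in $\mathbb R^{d_1}$ and inputs in $\mathbb R^{d_2}$, where $d_1,d_2\le d$ and $d\ge2$. We write $z=(x,u)$ and put $w_t=0$ for $t\le0$.

The agents form a connected undirected graph of diameter $\Delta$. Each edge $\{v,v'\}$ has an integer capacity $b_{vv'}\ge1$. In round $t$, agent $i$ observes its state, applies an input, and learns its cost function $f_{i,t}$. It then sends a string of $b_{iv}$ bits to each neighbor $v$, which arrives before the next round.

The agents know the network, the plant and all problem parameters, so they can recover past disturbances from their own states. They may share a random seed. Costs and disturbances are fixed before the seed is drawn. The individual regret of agent $j$ is
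$$\mathrm{Regret}^j_T=\sum_{t=1}^T\sum_{i=1}^nf_{i,t}(z_{j,t})-\min_{K\in\mathcal S}\sum_{t=1}^T\sum_{i=1}^nf_{i,t}(z^K_t),$$
where $z^K_t$ is the trajectory of the policy $u=Kx$.

### C. Diagonalizable Stability

**Definition 1** ([1], [3]). The class $\mathcal S$ consists of all $K$ for which $A+BK=H\Lambda H^{-1}$, where $\Lambda$ is diagonal with entries in $[0,1-\gamma]$ and $\|K\|,\|H\|,\|H^{-1}\|\le\kappa$.

Throughout, $\kappa\ge2$ and $0<\gamma\le2/3$.

### D. Throughput and Effective Delay

The time-expanded network of length $L$ has a node $(v,s)$ for each agent $v$ and each $0\le s\le L$. It has arcs $(v,s-1)\to(v,s)$ of infinite capacity, and arcs $(v,s-1)\to(v',s)$ of capacity $b_{vv'}$ between neighbors. Let $F(L)$ be the minimum, over $i\ne j$, of the maximum flow from $(i,0)$ to $(j,L)$.

By integrality of flows, any one agent can route $F(L)$ bits to any other in $L$ exchanges. The function $F$ is nondecreasing, and $F(L)\ge1$ exactly when $L\ge\Delta$.

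**Definition 2.** The *effective delay* $\tau$ is the smallest integer $L$ such that
$$L\ge\Delta,\qquad L\ge\frac1\gamma,\qquad(\gamma L)^2\big(F(L)+\log_2T\big)\ge d. \tag{1}$$

In particular, $\tau\le\lceil\max\{n,\sqrt d/\gamma\}\rceil$.

## IV. Main Theoretical Results

We keep the three assumptions of [1].

**Assumption 1.** $\|B\|\le\kappa_B$ with $\kappa_B\ge1$, and $\|w_t\|\le W$.

**Assumption 2.** Each $f_{i,t}$ is convex and differentiable. For every $D>0$, the gradients $\nabla_xf_{i,t}$ and $\nabla_uf_{i,t}$ have norm at most $GD$ when $\|x\|,\|u\|\le D$.

**Assumption 3.** $0\in\mathcal S$.

Let $T_0=(\kappa nd/\gamma)^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

**Theorem 1 (Lower bound).** There is a plant with at most $d$ states and inputs, depending only on $d$ and $\gamma$, with the following property. For every network, every $T\ge T_0$ and every randomized algorithm, there are costs and disturbances for which Assumptions 1–3 hold and some agent $j$ has
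$$\mathbb E\,\mathrm{Regret}^j_T\ \ge\ c\,\frac{nGW^2}{\gamma^2}\sqrt{d\,\tau\,T}.$$

**Theorem 2 (Upper bound).** Suppose Assumptions 1–3 hold and $T\ge T_0$. On every network, Algorithm 1 below guarantees for every agent $j$ that
$$\mathbb E\,\mathrm{Regret}^j_T\ \le\ C\kappa^7\,\frac{nGW^2}{\gamma^2}\sqrt{d\,\tau\,T}.$$

**Corollary 3 (Trees).** Fix $\kappa$ and let $T\ge T_0$. On a tree with $b$-bit links, the minimax expected individual regret for the worst plant is of order
$$nGW^2\sqrt T\left(\frac{\sqrt{d\Delta}}{\gamma^2}+\frac{\sqrt d}{\gamma^{5/2}}+\min\Big\{\frac{d^{2/3}}{b^{1/6}\gamma^{7/3}},\ \frac{d^{3/4}}{\gamma^{5/2}\log^{1/4}T}\Big\}\right).$$

**Theorem 4 (Deterministic algorithms).** Suppose the network has an edge cut of total capacity $b\le d/72$, and let $T\ge T_0$. On the plant of Theorem 1, for every deterministic algorithm there are admissible costs and disturbances such that some agent $j$ has
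$$\mathrm{Regret}^j_T\ \ge\ c\,\frac{nGW^2}{\gamma^2}\,d\sqrt{T/b}.$$

The last condition in (1) is a break-even point. Within $L$ rounds, an agent can find a direction whose correlation with a remote gradient is about $\sqrt{F(L)/d}$. Moving its state a unit distance in that direction gains about $L\sqrt{F(L)/d}$, and the adversary can charge about $1/\gamma$ for the move. Trends shorter than $\tau$ therefore cannot be exploited. The term $\log_2T$ appears because a rarely sent message can be more informative than its length suggests. Both bounds contain this term.

Consider a tree with $\Delta\le1/\gamma$, and let $\log_2T\le d^{1/3}$. The critical rate is then $b\asymp\gamma d$ bits per round. Additional capacity above it does not improve the order of the regret. Below it, the optimal regret grows by the factor $(\gamma d/b)^{1/6}$, while deterministic algorithms lose at least $(\gamma d/b)^{1/2}$, up to constants.

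For fixed $d$ and $\kappa$, Theorem 2 gives $O(n\gamma^{-2}\sqrt{T(\Delta+1/\gamma)})$ even with one-bit links. This improves on the bound stated in [1].

### A. Parameterization

Dividing states and inputs by $W$ and costs by $GW^2$, we assume from now on that $G=W=1$. Put
$$p=d_1+d_2,\qquad Z=\frac{2\kappa^3}{\gamma},\qquad m=\Big\lceil\frac{\ln(\kappa^2T)}{\gamma}\Big\rceil,\qquad\omega_k=\sqrt{\gamma(1-\gamma)^k}.$$
The vector $\psi_t=(\omega_kw_{t-1-k})_{k=0}^{m-1}$ is known to every agent, and $\|\psi_t\|\le1$.

For $M=[M_0,\dots,M_{m-1}]\in\mathbb R^{p\times md_1}$, let $(x_t(M),u_t(M))=ZM\psi_t$. Split $\Phi_k=Z\omega_kM_k$ into its state rows $\Phi^x_k$ and input rows $\Phi^u_k$, and set $\Phi^x_m=A\Phi^x_{m-1}+B\Phi^u_{m-1}$. Let $\mathcal K$ be the compact convex set defined by
$$\Phi^x_0=I,\qquad\Phi^x_{k+1}=A\Phi^x_k+B\Phi^u_k,\qquad\|\Phi_k\|\le2\kappa^3(1-\gamma)^k\qquad(0\le k<m),$$
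together with $\|\Phi^x_m\|\le2\kappa^3(1-\gamma)^m$.

Every $M\in\mathcal K$ has $\|M\|^2\le\sum_k\gamma(1-\gamma)^k\le1$, and hence $\|M\|_F\le\sqrt p$. Each $K\in\mathcal S$ gives a point $M^K\in\mathcal K$ through $\Phi^x_k=(A+BK)^k$ and $\Phi^u_k=K\Phi^x_k$.

From here on we identify parameters with vectors in $\mathbb R^N$, where $N=pmd_1$, and measure them in the Euclidean norm. Define
$$\tilde f_{i,t}(v)=\min_{\|v'\|\le1}\Big\{\frac{f_{i,t}(Zv')}{3Z^2}+\|v-v'\|\Big\},\qquad c_{i,t}(Y)=\tilde f_{i,t}(Y\psi_t)+2\operatorname{dist}(Y,\mathcal K).$$
The function $\tilde f_{i,t}$ is convex and 1-Lipschitz. By Assumption 2, it equals $f_{i,t}(Z\,\cdot)/(3Z^2)$ on the unit ball.

### B. The Algorithm

Time is divided into *blocks* of $2\tau$ rounds, which are grouped into *epochs* of $E$ rounds. The parameters are
$$E=2\tau\lceil20n^2N^2\log_2(NT)\rceil,\qquad\eta=\frac1\kappa\sqrt{\frac d{\tau T}},\qquad\theta=\frac1{52N^2},\qquad\rho=15nNE\,T^{1/8}.$$
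Odd rounds carry a fast stream of unbiased gradient estimates. Even rounds carry a slow stream that later replaces those estimates with accurate values.

**Algorithm 1: Two-stream distributed control**

1. **Common state.** Let $X_0=X_1=0$. For each epoch $e\ge1$, let
$$Q_e=\frac I\eta+\theta\sum_{1\le e'\le e-2}\hat\Sigma_{e'},\qquad X_{e+1}=X_e-Q_e^{-1}\hat\Gamma_e,$$
where $\hat\Gamma_e$ and $\hat\Sigma_e$ come from Step 5. All agents know $X_{e-1}$ and $Q_e$ when epoch $e$ begins. Call the epoch *near* if $\operatorname{dist}(X_{e-1},\mathcal K)\le1$, and *far* otherwise.

2. **Control.** In round $t$ of epoch $e$, agent $j$ applies $u_t(M_{j,t})$, where
$$M_{j,t}=\Pi_{\mathcal K}(Y_{j,t}),\qquad Y_{j,t}=X_{e-1}-\sum_{\mathcal B}Q_{e(\mathcal B)}^{-1}\,\hat g^j_{\mathcal B}.$$
Here $e(\mathcal B)$ is the epoch of block $\mathcal B$. The sum is over the blocks of epochs $e-1$ and $e$ whose index is at least two below that of the current block.

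3. **Probing.** Agent $i$ takes a subgradient $g^a$ of $c_{i,t}$ at each of the $2N$ points $X_{e-1}\pm\rho Q_e^{-1}\mathbf e_k$. It uses the least-norm subgradients of $\tilde f_{i,t}$ and of the distance. Their mean has the form
$$g_{i,t}=\xi_{i,t}\psi_t^\top+\nu_e,$$
where $\|\xi_{i,t}\|\le1$, $\|\nu_e\|\le2$, and $\nu_e$ is known to all agents. The agent also forms $\Sigma_{i,t}=\sum_a(g^a-g_{i,t})(g^a-g_{i,t})^\top$.

4. **Fast stream.** For each block $\mathcal B$, the seed selects $(i',j',t')$ uniformly from $[n]\times[n]\times\mathcal B$. Agent $i'$ encodes $\xi_{i',t'}$ in $F(\tau)$ bits using Lemma 8. During the next block these bits are routed to $j'$, which decodes $\hat\xi$. Each agent $j$ sets
$$\hat g^j_{\mathcal B}=2\tau\big(\nu_{e(\mathcal B)}+n\,\mathbb 1\{j=j'\}\,\hat\xi\,\psi_{t'}^\top\big).$$

5. **Slow stream.** Let $\Gamma_e=\frac1n\sum_i\sum_{t\in e}g_{i,t}$. Let $\Sigma_e=\frac1n\sum_i\sum_{t\in e}\Sigma_{i,t}$ in near epochs, and $\Sigma_e=\hat\Sigma_e=0$ in far epochs. During epoch $e+1$, the agents broadcast deterministically rounded local sums and obtain common values with
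$$\|\hat\Gamma_e-\Gamma_e\|\le1/T,\qquad\Sigma_e\preceq\hat\Sigma_e\preceq\Sigma_e+I/T .$$

The analysis has three parts. Lemma 7 bounds the control regret by a learning regret plus $O(\kappa^2/\gamma)$ times the path length of the parameters. The path length depends only on the *first* moment of the estimates, which Lemma 8 controls. Lemmas 9 and 10 show that their large variance contributes only lower-order terms, even though no smoothness bound is assumed on the costs.

## Conclusion

For fixed $\kappa\ge2$, oblivious adversaries and $T\ge T_0$, we determined the minimax expected regret of the model in [1] on every network with finite-rate links. On trees, the dependence on bandwidth follows a sixth-root law until it saturates at a level set by $\log T$.

Several questions remain open. We did not optimize the dependence on $\kappa$ or the exponent in $T_0$, and we give no deterministic algorithm matching Theorem 4. Algorithm 1 also uses a number of parameters polynomial in $1/\gamma$, so it does not retain the computational advantage of spectral filters.

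## V. Supplementary

### A. Lemmas for the Lower Bounds

**Lemma 5.** For every $L\ge1$ there are a set $\mathcal I$ of at least $n/2$ agents and an agent $j$ with the following property. Consider any $L$ consecutive rounds. Fix the seed, the disturbances, all earlier costs, and the costs of the agents outside $\mathcal I$. Then the inputs of $j$ in these rounds are a function of at most $F(2L)$ transmitted bits, whose positions are fixed in advance.

*Proof.* Take a pair $i,j$ attaining $F(2L)$ and a minimum cut in its time-expanded network. Let $a_v$ be the first layer in which $v$ lies on the source side, with $a_v=2L+1$ if there is none. Because of the infinite arcs, $v$ stays on that side in later layers. Thus $a_i=0$, $a_j=2L+1$, and
$$F(2L)=\sum_{\{v,v'\}}b_{vv'}\big(|a_v-a_{v'}|-1\big)_+ .$$
The sum is unchanged if we replace $a$ by $2L+1-a$ and exchange $i$ with $j$. We may therefore assume that $\mathcal I=\{v:a_v\le L\}$ has at least $n/2$ elements. Put $a'_v=(a_v-L)_+$, so that $a'$ vanishes exactly on $\mathcal I$ and $a'_j=L+1$.

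Number the rounds $1,\dots,L$. Call the message from $v'$ to $v$ in round $s$ *crossing* if $a'_{v'}<s<a'_v$. Since $|a'_v-a'_{v'}|\le|a_v-a_{v'}|$, the crossing messages contain at most $F(2L)$ bits.

We claim that they determine the history of $v$ through round $s$ whenever $s<a'_v$. This is clear for $s=0$. For $s\ge1$, the cost of $v$ is fixed, since $v\notin\mathcal I$. A non-crossing message to $v$ comes from an agent $v'$ with $a'_{v'}\ge s$. That agent also has a fixed cost, and by induction its history through round $s-1$ is determined. Hence its message is determined. Applying the claim to $v=j$ proves the lemma. ∎

**The hard plant.** Let $q=\lfloor d/2\rfloor\ge d/3$ and $\lambda=3\gamma/2\le1$. The state is $x=(s,y)\in\mathbb R^q\times\mathbb R^q$, and
$$A=\begin{pmatrix}(1-\gamma)I&0\\0&(1-\lambda)I\end{pmatrix},\qquad B=\begin{pmatrix}0\\\lambda I\end{pmatrix}.$$
For $K=[U\ \ 0]$ with $\|U\|\le1/3$, direct multiplication gives
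$$A+BK=HAH^{-1},\qquad H=\begin{pmatrix}I&0\\3U&I\end{pmatrix},\qquad\|H\|,\|H^{-1}\|\le2.$$
All these policies, including $K=0$, therefore lie in $\mathcal S$.

Given $L$ and $r\le q$, take $\mathcal I$ and $j$ from Lemma 5. Divide time into $r$ phases, each made of $J=\lfloor T/(rL)\rfloor$ blocks of $L$ rounds. Any remaining rounds have zero costs and disturbances and are omitted from the sums below.

In phase $k$, set $w_t=(\mathbf e_k,0)$. Agents outside $\mathcal I$ have zero cost. Agents in $\mathcal I$ have cost $\frac1{20}\varphi(h_t(z))$, where
$$h_t(z)=\langle\mathbf e_k,s\rangle+\langle g_t,y\rangle+\chi(\|u-y\|)+\chi\big((\|y\|-1/\gamma)_+\big),$$
$$\chi(a)=\sqrt{a^2+T^{-2}}-T^{-1},\qquad\varphi(a)=\max_{0\le\alpha\le1/(2\gamma)}\big(\alpha a-\alpha^2/2\big).$$
The vectors $g_t$, with $\|g_t\|\le1$, are chosen later.

These costs are convex and differentiable. When $\|x\|,\|u\|\le D$, we have $h_t\le5D$, $\|\nabla_xh_t\|\le4$ and $\|\nabla_uh_t\|\le1$. Since $0\le\varphi'(a)\le(a)_+$, Assumption 2 holds.

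**Lemma 6.** Let $\bar y_t$ be the projection of $y_{j,t}$ onto the ball of radius $1/\gamma$. Let $S\in\mathbb R^{q\times q}$ have $k$-th column $\sum_{t\in\text{phase }k}g_t$ for $k\le r$, and zeros elsewhere. Put
$$\Xi=\sum_t\Big(\langle g_t,\bar y_t\rangle+\frac1\lambda\|\bar y_{t+1}-\bar y_t\|\Big).$$
Then, on every run,
$$\mathrm{Regret}^j_T\ge\frac{|\mathcal I|}{40\gamma}\Big(\Xi+\frac{\|S\|_*}{3\gamma}-\frac{Cd}{\gamma^2}\Big).$$

*Proof.* Choose $U$ with $\|U\|\le1/3$ and $\langle S,U\rangle=-\|S\|_*/3$, and let $K=[U\ \ 0]$. In phase $k$, the equilibrium of this policy is
$$z^\circ_t=(\mathbf e_k,\,U\mathbf e_k,\,U\mathbf e_k)/\gamma.$$
Since $\|(A+BK)^l\|\le4(1-\gamma)^l$, its distance from equilibrium after $l$ rounds of a phase is $O((1-\gamma)^l/\gamma)$. Therefore
$$\sum_t\|z^K_t-z^\circ_t\|=O(d/\gamma^2). \tag{2}$$

We have $h_t(z^\circ_t)=(1+\langle g_t,U\mathbf e_k\rangle)/\gamma\ge1/(2\gamma)$. At this value $\varphi$ has slope $1/(2\gamma)$, which is also its Lipschitz constant. Convexity of $\varphi$ gives
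$$\varphi(h_t(z_{j,t}))-\varphi(h_t(z^K_t))\ge\frac1{2\gamma}\Big(h_t(z_{j,t})-h_t(z^\circ_t)-O(\|z^K_t-z^\circ_t\|)\Big). \tag{3}$$

The component $s_t$ is the same under all controllers. We also have $\chi(a)\ge a-1/T$, $(\|y_{j,t}\|-1/\gamma)_+=\|y_{j,t}-\bar y_t\|$, and
$$\lambda\|u_{j,t}-y_{j,t}\|=\|y_{j,t+1}-y_{j,t}\|\ge\|\bar y_{t+1}-\bar y_t\|.$$
It follows that
$$h_t(z_{j,t})\ge\frac1\gamma-\|z^K_t-z^\circ_t\|+\langle g_t,\bar y_t\rangle+\frac1\lambda\|\bar y_{t+1}-\bar y_t\|-\frac2T .$$
Substitute this into (3), sum over $t$ and over $\mathcal I$, and use (2). ∎

### B. Proofs of the Lower Bounds

**Proof of Theorem 1.** Take $r=q$ and $L=\max\{1,\lfloor(\tau-1)/4\rfloor\}\ge\tau/8$. In each block, let all $g_t$ equal one fresh uniform vector $g\in\{\pm q^{-1/2}\}^q$. We bound the two terms of Lemma 6.

*1) The agent's term.* Fix a block with first round $t_0$, and condition on the seed and on all earlier blocks. Then $\bar y_{t_0}$ is fixed, so $\mathbb E\langle g,\bar y_{t_0}\rangle=0$. If $L=1$, the block's expected contribution to $\Xi$ is nonnegative. Assume from now on that $L\ge2$, so that $4L<\tau$.

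Let $V$ be the bit string of Lemma 5, and let $\mu=\mathbb E[g\mid V]$. On a value of $V$ that has probability $\pi$, Jensen's inequality gives, for each fixed vector $\zeta$,
$$e^{\langle\zeta,\mu\rangle}\le\pi^{-1}\,\mathbb Ee^{\langle\zeta,g\rangle}\le\pi^{-1}e^{\|\zeta\|^2/(2q)}.$$
Taking $\zeta=q\mu$ yields $\|\mu\|^2\le2\ln(1/\pi)/q$. The values with $\pi<2^{-F(2L)}/T$ have total probability at most $1/T$. So, with probability at least $1-1/T$,
$$\|\mu\|^2\le\frac{6\ln2}{d}\big(F(2L)+\log_2T\big). \tag{4}$$

On this event $\|\mu\|\le1/(\lambda L)$. Indeed, $4L$ violates one of the three conditions in (1):

- If $4L<\Delta$, then $F(2L)=0$ and $\mu=0$.
- If $4L<1/\gamma$, then $\|\mu\|\le1\le1/(\lambda L)$.
- Otherwise $F(2L)+\log_2T<d/(4\gamma L)^2$. Then (4) gives $\|\mu\|^2\le\frac{6\ln2}{16(\gamma L)^2}<\frac4{9(\gamma L)^2}=\frac1{(\lambda L)^2}$.

Let $R\le2/\gamma$ be the largest value of $\|\bar y_t-\bar y_{t_0}\|$ in the block. Each $\bar y_t$ is a function of $V$, and the path length over the block is at least $R$. The block's expected contribution to $\Xi$ is therefore at least
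$$\mathbb E\Big[\sum_t\langle\mu,\bar y_t-\bar y_{t_0}\rangle+\frac R\lambda\Big]\ \ge\ \mathbb E\Big[\Big(\frac1\lambda-L\|\mu\|\Big)R\Big]\ \ge\ -\frac{2L}{\gamma T}.$$
Summing over blocks gives $\mathbb E\,\Xi\ge-2/\gamma$.

*2) The benchmark's term.* The entries of $S$ are independent and centered, with variance $\sigma^2=L^2J/q$ and fourth moment at most $3\sigma^4$. Hence $\mathbb E\|S\|_F^2=q^2\sigma^2$, and
$$\mathbb E\operatorname{tr}\big[(SS^\top)^2\big]\le3q^2\sigma^4+2q^2(q-1)\sigma^4\le3q^3\sigma^4 .$$
Apply Hölder's inequality to the singular values and use $J\ge T/(2qL)$. This gives
$$\mathbb E\|S\|_*\ge\frac{(q^2\sigma^2)^{3/2}}{(3q^3\sigma^4)^{1/2}}=qL\sqrt{J/3}\ge\frac1{12}\sqrt{d\tau T}.$$

For $T\ge T_0$, this term dominates the negative terms in Lemma 6. The claimed bound thus holds on average over the block vectors, and so for some fixed choice of them. ∎

**Proof of Theorem 4.** Take $L=\lfloor d/(72b)\rfloor\ge d/(144b)$ and $r=\lfloor q/6\rfloor-1$. Since $q\ge36$, we have $r\ge q/9$. The edge cut gives $F(2L)\le2Lb\le q/12$.

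We construct the costs one block at a time. Consider a block in phase $k$. Let $P_t$ be the orthogonal projection onto the span of $\bar y_t$, the first $k-1$ columns of $S$, and the sum of the vectors $g_{t'}$ over earlier blocks of phase $k$. Its rank is at most $r+1\le q/6$.

For a unit vector $v$, consider the run in which $g_t=(I-P_t)v$ throughout the block. It is well defined, because $\bar y_t$ is determined before the costs of round $t$. By Lemma 5, as $v$ varies, the matrix $\bar P=\frac1L\sum_tP_t$ ranges over a set $\mathcal P$ of at most $2^{q/12}$ matrices. Each has eigenvalues $\alpha_l\in[0,1]$ with sum at most $q/6$.

For a standard Gaussian vector $\zeta$ and each $\bar P\in\mathcal P$, the inequality $1-\alpha/2\ge2^{-\alpha}$ on $[0,1]$ gives
$$\mathbb E\,e^{\zeta^\top\bar P\zeta/4}=\prod_l(1-\alpha_l/2)^{-1/2}\le2^{q/12}.$$
Consequently,
$$\mathbb E\max_{\bar P\in\mathcal P}\zeta^\top\bar P\zeta\le4\ln(2^{q/6})<\frac q2=\frac12\mathbb E\|\zeta\|^2 .$$
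So some unit vector $v$ satisfies $v^\top\bar Pv\le1/2$ for all $\bar P\in\mathcal P$. Use this $v$ in the block.

The block sum $L(I-\bar P)v$ has norm at least $L/2$. It is orthogonal to the earlier columns of $S$ and to the earlier partial sum of the current column. The $r$ columns are therefore orthogonal, each with norm at least $L\sqrt J/2$. Hence
$$\|S\|_*\ge\sqrt{rLT/8}\ge c\,d\sqrt{T/b}.$$
Moreover $\langle g_t,\bar y_t\rangle=0$, so $\Xi\ge0$. Lemma 6 now gives the bound for $T\ge T_0$. Since the algorithm is deterministic, the whole cost sequence can be fixed in advance. ∎

### C. Lemmas for the Upper Bound

Write $\ell_t(M)=\frac1n\sum_i\tilde f_{i,t}(M\psi_t)$. This function is convex and 1-Lipschitz.

**Lemma 7.** Suppose agent $j$ applies $u_t(M_t)$ with $M_t\in\mathcal K$ and $\|M_{t+1}-M_t\|\le\gamma/(2\kappa^2)$. If $K$ is the best policy in hindsight, then
$$\mathrm{Regret}^j_T\le3nZ^2\Big(\sum_{t\le T}\big[\ell_t(M_t)-\ell_t(M^K)\big]+\frac{\kappa^2}\gamma\sum_{t<T}\|M_{t+1}-M_t\|+2\Big).$$

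*Proof.* Let $\varepsilon_t=x_{j,t}-x_t(M_t)$, so that $\varepsilon_1=0$. The equations defining $\mathcal K$ give
$$\varepsilon_{t+1}=A\varepsilon_t+x_{t+1}(M_t)-x_{t+1}(M_{t+1})+\Phi^x_mw_{t-m},$$
where $\Phi^x_m$ is the matrix associated with $M_t$. The last term has norm at most $Z\gamma/(\kappa^2T)$. Assumption 3 gives $\sum_k\|A^k\|\le\kappa^2/\gamma$. Therefore
$$\|\varepsilon_t\|\le Z,\qquad\sum_t\|\varepsilon_t\|\le Z\Big(\frac{\kappa^2}\gamma\sum_{t<T}\|M_{t+1}-M_t\|+1\Big).$$
Also $\|z^K_t\|\le Z$ and $\|z^K_t-ZM^K\psi_t\|\le Z(1-\gamma)^m\le Z/T$.

All the points involved lie in the ball of radius $2Z$, on which each $f_{i,t}$ is $3Z$-Lipschitz. Replacing $z_{j,t}$ by $ZM_t\psi_t$ and $z^K_t$ by $ZM^K\psi_t$ proves the claim. ∎

**Lemma 8.** Let $F\ge1$ be an integer. With shared randomness, any $\xi\in\mathbb R^p$ with $\|\xi\|\le1$ can be encoded in $F$ bits so that the decoded vector satisfies
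$$\mathbb E\hat\xi=\xi,\qquad\mathbb E\|\hat\xi\|\le\sqrt{1+\frac{27p}{F+\log_2T}},\qquad\|\hat\xi\|\le4\sqrt p\,T^{1/8}.$$

*Proof.* Put $s=\lceil\frac18\log_2T\rceil$ and $k=F-1+s$. Then $k\ge\max\{F,s\}\ge(F+\log_2T)/9$.

Let $v_1,\dots,v_k$ be shared independent uniform unit vectors, and let $a_p=\mathbb E|\langle v_1,\mathbf e_1\rangle|$. That coordinate has second moment $1/p$ and fourth moment at most $3/p^2$, so Hölder's inequality gives $a_p\ge1/\sqrt{3p}$.

Given these vectors, the sender draws independent signs $\sigma_l$ with means $\|\xi\|\operatorname{sign}\langle v_l,\xi\rangle$. By rotational symmetry, $\bar\xi=\frac1{ka_p}\sum_l\sigma_lv_l$ has mean $\xi$. Moreover,
$$\mathbb E\|\bar\xi\|^2\le1+3p/k,\qquad\|\bar\xi\|\le\sqrt{3p}.$$

The seed also contains an independent uniform guess of the last $s$ signs. The sender transmits the first $F-1$ signs, and one more bit stating whether the guess is correct. The receiver outputs $2^s\bar\xi$ if it is correct, and $0$ otherwise.

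The guess is correct with probability $2^{-s}$, independently of $\bar\xi$. Thus $\mathbb E\hat\xi=\xi$ and $\mathbb E\|\hat\xi\|=\mathbb E\|\bar\xi\|$. The last bound follows from $2^s\le2T^{1/8}$. ∎

The next lemma shows that disagreement among nearby subgradients, which makes a linear approximation inaccurate, also supplies a negative term in the regret.

**Lemma 9.** Let $f:\mathbb R^N\to\mathbb R$ be convex, and let $Q\succ0$. Let $g^a$ be subgradients of $f$ at the $2N$ points $X^a=X\pm\rho Q^{-1}\mathbf e_k$, and let $g$ be their mean. Put
$$\Sigma=\sum_a(g^a-g)(g^a-g)^\top,\qquad\delta=\rho\sqrt{\operatorname{tr}(Q^{-1}\Sigma Q^{-1})}.$$
Then, for every $Y$ in the convex hull of the points $X^a$ and every $M\in\mathbb R^N$,
$$f(Y)-f(M)\le\langle g,Y-M\rangle+3\delta-\frac1{4N}\|M-X\|_\Sigma .$$

*Proof.* Let $f_0(Y)=f(Y)-f(X)-\langle g,Y-X\rangle$ and $v^a=g^a-g$. Then $f_0(X)=0$, the vector $v^a$ is a subgradient of $f_0$ at $X^a$, and
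$$|\langle v^a,X^a-X\rangle|\le\rho\|Q^{-1}v^a\|\le\delta.$$
The subgradient inequality gives $f_0(X^a)\le\delta$, and so $f_0(Y)\le\delta$. Since $X$ is the midpoint of $X^a$ and the opposite point, convexity also gives $f_0(X^a)\ge-\delta$. Hence, for every $a$,
$$f_0(M)\ge f_0(X^a)+\langle v^a,M-X^a\rangle\ge\langle v^a,M-X\rangle-2\delta .$$
The $2N$ numbers $\langle v^a,M-X\rangle$ sum to zero. Their maximum is therefore at least
$$\frac1{4N}\sum_a|\langle v^a,M-X\rangle|\ge\frac1{4N}\|M-X\|_\Sigma.$$
Subtracting the resulting bound on $f_0(M)$ from the bound on $f_0(Y)$ proves the lemma. ∎

**Feasibility and parameter sizes.** A block has $\tau$ odd rounds, so Step 4 respects the link capacities. For Step 5, each $c_{i,t}$ is 3-Lipschitz, which gives
$$\|g_{i,t}\|\le3,\qquad\operatorname{tr}\Sigma_{i,t}\le18N .$$
Each agent thus has at most $2N^2$ numbers to send, each of magnitude at most $18NT$. It rounds them to a grid of spacing $1/(4NT)$, using at most $7\log_2(NT)$ bits per number. Broadcasting the $n$ lists in turn along a spanning tree takes at most
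$$n\big(14N^2\log_2(NT)+n\big)\le E/2$$
exchanges. Averaging the lists, and adding $I/(2T)$ to the matrix in near epochs, gives the accuracy required in Step 5.

The quantities $\tau$, $N$, $E$ and $\rho/T^{1/8}$ are bounded by a fixed polynomial in $\kappa nd/\gamma$ and $\ln T$. Also $\eta\le\sqrt{d/T}$. So, for $c_0$ large enough, every $T\ge T_0$ satisfies
$$E\le T,\qquad\eta E\le1,\qquad14\rho\eta\sqrt N\le\frac{\gamma}{\kappa^2},\qquad\eta^2E^2T+\rho\sqrt{\eta TN^3\ln T}\le\sqrt T. \tag{5}$$

**Lemma 10.** For every agent $j$ and every fixed $M\in\mathcal K$, Algorithm 1 satisfies $\|M_{j,t+1}-M_{j,t}\|\le\gamma/(2\kappa^2)$ and
$$\mathbb E\sum_{t<T}\|M_{j,t+1}-M_{j,t}\|=O(\eta\gamma\tau T), \tag{6}$$
$$\mathbb E\sum_{t\le T}\big[\ell_t(M_{j,t})-\ell_t(M)\big]\le\frac d\eta+O(\eta\tau T+\sqrt T). \tag{7}$$

*Proof.* Pad the horizon with zero costs and disturbances to a multiple $T'\le2T$ of $E$. The added losses vanish on $\mathcal K$. Write $Y_t=Y_{j,t}$ and $g_t=\frac1n\sum_ig_{i,t}$.

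Steps 1, 3 and 5 never use the fast stream. Since the adversary is oblivious, the quantities $X_e$, $Q_e$, $g_{i,t}$ and $\Sigma_{i,t}$ are all deterministic.

We have $\|Q_e^{-1}\|\le\eta$ and $\theta\|\hat\Sigma_e\|\le19NE\theta\le E/2$. With (5), these give
$$Q_{e+2}\preceq2Q_e,\qquad\|Q_{e+1}Q_e^{-1}\|\le2,\qquad\|X_{e+1}-X_e\|\le4\eta E. \tag{8}$$

*1) Estimates and movement.* By (1) and $p\le2d$, Lemma 8 gives $\mathbb E\|\hat\xi\|\le\sqrt{1+54(\gamma\tau)^2}\le8\gamma\tau$. The factor $n$ in Step 4 cancels the probability $1/n$ that $j=j'$. Therefore
$$\mathbb E\hat g^j_{\mathcal B}=\sum_{t\in\mathcal B}g_t,\qquad\mathbb E\|\hat g^j_{\mathcal B}\|\le2\tau\cdot10\gamma\tau,\qquad\|\hat g^j_{\mathcal B}\|\le2\tau\cdot5n\sqrt p\,T^{1/8}. \tag{9}$$

For $t$ in epoch $e$, (8) and (9) show that $Q_e(Y_t-X_{e-1})$ has Euclidean norm at most $15nE\sqrt p\,T^{1/8}$. Its $\ell_1$ norm is thus at most $\rho$. So $Y_t$ lies in the convex hull of the probe points, and $\|Y_t-X_{e-1}\|\le\rho\eta$. In particular,
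$$\|Y_{t+1}-Y_t\|\le2\rho\eta+4\eta E\le3\rho\eta\le\gamma/(2\kappa^2).$$

Each block estimate enters the sum defining $Y_t$ at most once and leaves it at most once. Hence
$$\sum_t\|Y_{t+1}-Y_t\|\le4\eta T'+2\eta\sum_{\mathcal B}\|\hat g^j_{\mathcal B}\| .$$
Projection onto $\mathcal K$ does not increase distances, and $\gamma\tau\ge1$. This proves the per-round bound and, with (9), also (6).

*2) Linearization.* Since $\ell_t$ is 1-Lipschitz,
$$\ell_t(M_{j,t})-\ell_t(M)\le\frac1n\sum_i\big[c_{i,t}(Y_t)-c_{i,t}(M)\big]-\operatorname{dist}(Y_t,\mathcal K).$$
Apply Lemma 9 to each $c_{i,t}$, and let $\delta_{i,t}\le\rho\eta\sqrt{18N}$ be its error parameter.

In a far epoch, (5) gives $3\delta_{i,t}\le1-\rho\eta\le\operatorname{dist}(Y_t,\mathcal K)$, so the distance term absorbs the error.

In a near epoch, $\|M-X_{e-1}\|\le2\sqrt p+1\le3\sqrt N$. Thus $\|M-X_{e-1}\|_{\Sigma_{i,t}}\le13N$, and
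$$\frac1{4N}\|M-X_{e-1}\|_{\Sigma_{i,t}}\ge\theta\|M-X_{e-1}\|^2_{\Sigma_{i,t}}.$$
Summing over rounds and applying the Cauchy–Schwarz inequality to the errors gives
$$\sum_t\big[\ell_t(M_{j,t})-\ell_t(M)\big]\le\sum_t\langle g_t,Y_t-M\rangle-\theta\sum_e\|M-X_{e-1}\|^2_{\Sigma_e}+3\rho\Big(T'\sum_e\operatorname{tr}(Q_e^{-1}\Sigma_eQ_e^{-1})\Big)^{1/2}. \tag{10}$$

Since $Q_{e+2}-Q_{e+1}=\theta\hat\Sigma_e$, (8) implies
$$\theta\operatorname{tr}(Q_e^{-1}\Sigma_eQ_e^{-1})\le2\eta\operatorname{tr}\big(Q_{e+2}^{-1}(Q_{e+2}-Q_{e+1})\big)\le2\eta\ln\frac{\det Q_{e+2}}{\det Q_{e+1}} .$$
The right side sums to at most $2\eta N\ln(1+T)$. The last term of (10) is therefore $O(\rho\sqrt{\eta TN^3\ln T})$, which is $O(\sqrt T)$ by (5).

*3) Comparison with an undelayed sequence.* For $t$ in epoch $e$, define
$$g'_t=g_t+\frac{\hat\Gamma_e-\Gamma_e}E,\qquad V_t=X_e-Q_e^{-1}\sum_{s\in e,\ s<t}g'_s .$$
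Then $V_{t+1}=V_t-Q_e^{-1}g'_t$, including at the end of an epoch. Also $\|g'_t\|\le4$ and $\|g'_t-g_t\|\le1/T$.

By (9), $\mathbb EY_t$ differs from $V_t$ only through the gradients of at most $4\tau$ recent rounds and the rounding errors of two epochs. Thus $\|\mathbb EY_t-V_t\|\le14\eta\tau$. Because $g_t$ is deterministic and $\|V_t-M\|\le4\eta T'+\sqrt p$, we obtain
$$\mathbb E\sum_t\langle g_t,Y_t-M\rangle\le\sum_t\langle g'_t,V_t-M\rangle+O(\eta\tau T+\sqrt d). \tag{11}$$

Expanding the update gives
$$2\langle g'_t,V_t-M\rangle=\|V_t-M\|^2_{Q_e}-\|V_{t+1}-M\|^2_{Q_e}+\|g'_t\|^2_{Q_e^{-1}}.$$
Sum this identity, using $V_1=0$ and $\|M\|^2\le2d$:
$$\sum_t\langle g'_t,V_t-M\rangle\le\frac d\eta+8\eta T'+\frac\theta2\sum_{e\le T'/E-2}\|X_{e+2}-M\|^2_{\hat\Sigma_e}. \tag{12}$$

Only near epochs contribute to the last sum. For each of them, $\|X_{e+2}-X_{e-1}\|\le12\eta E$ and $\hat\Sigma_e\preceq\Sigma_e+I/T$ give
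$$\frac\theta2\|X_{e+2}-M\|^2_{\hat\Sigma_e}\le\theta\|X_{e-1}-M\|^2_{\Sigma_e}+\frac1T+72\eta^2E^3 .$$
The first term on the right is cancelled by the negative term in (10). The other two sum to $O(1+\eta^2E^2T)$, which is $O(\sqrt T)$ by (5). Combining (10), (11) and (12) proves (7). ∎

### D. Proofs of the Upper Bound and the Corollary

**Proof of Theorem 2.** The best policy $K$ does not depend on the seed. Apply Lemma 10 with $M=M^K$ and substitute (6) and (7) into Lemma 7:
$$\mathbb E\,\mathrm{Regret}^j_T\le3nZ^2\Big(\frac d\eta+O(\kappa^2\eta\tau T+\sqrt T)\Big).$$
With $\eta=\kappa^{-1}\sqrt{d/(\tau T)}$ and $Z=2\kappa^3/\gamma$, the right side is $O(\kappa^7n\gamma^{-2}\sqrt{d\tau T})$. Undoing the normalization multiplies it by $GW^2$. ∎

**Proof of Corollary 3.** Every edge of a tree is a cut, so $F(L)\le bL$. Pipelining along a path gives $F(L)\ge b(L-\Delta+1)\ge bL/2$ for $L\ge2\Delta$. Definition 2 therefore yields
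$$\tau\asymp\Delta+\frac1\gamma+\min\Big\{\Big(\frac d{b\gamma^2}\Big)^{1/3},\ \frac1\gamma\sqrt{\frac d{\log T}}\Big\}.$$
Substituting this into Theorems 1 and 2 completes the proof. ∎
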